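# Soft Persistence Pairings: an Analytic and Stable Formula for Persistent Homology via Lift Zonoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Topological machine learning differentiates through the persistence pairing, which is a discontinuous function of the data. We give a closed formula for a real-analytic replacement: a doubly substochastic matrix obtained from one singular value decomposition of an exponentially weighted boundary matrix. For $N$ cells and inverse temperature $\beta$, it reproduces every bar to within $O(\log(N\kappa)/\beta)$, and it charges only true persistence pairs of equally close filtrations, in both cases up to negligible mass. No genericity is assumed. The number $\kappa$ measures torsion, and equals $1$ for graphs, orientable surfaces, planar images, and every complex in degree zero. For arbitrary complexes we prove a partial optimal transport bound without $\kappa$, after averaging over $\beta$. The derivatives of all orders are bounded, for the sup norm on the data, in terms of $\beta$ alone. For $\kappa=1$ the trade-off between accuracy and stability is optimal up to a factor $\log\beta$, whereas averaging over noise loses a power of $N$. The formula comes from persistence spheres: on a wedge of directions, the support function of the lift zonoid of a diagram is the zero-temperature limit of a log-determinant.

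## 1 Introduction

A topological learning pipeline sends data to a persistence diagram, and then the diagram to a vector. Persistence spheres [Peg26] make the second step linear, stable and, at compactly supported targets, continuously invertible. That work proposes using them in gradient-based learning and in inverse problems. When the unknown is the data, such methods must also pass through the first step, which is the subject of this paper.

**The non-smooth half of the pipeline.** The diagram of a filtration $f$ is read off a pairing between the cells that create homology classes and the cells that destroy them. The diagram is stable in the sup norm of $f$ [CEH07]. The pairing, which locates features in the data and carries all gradients, jumps under arbitrarily small perturbations. Topological optimization is therefore a non-smooth theory. Its guarantees are asymptotic [CCG+21], or concern schemes that explore the strata around each iterate [LCLO23]. See [CILN26] for a survey.

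**Smoothing by noise and by spectra.** One remedy is to average over random perturbations [BBW20, SWB21]. Gaussian noise of size $s$ gives a Lipschitz constant $O(1/s)$ for the Euclidean norm, hence $O(\sqrt N/s)$ for the sup norm. For the pairing, a power of $N$ is really lost (Remark 2).

A second line of work is spectral. The exponentially weighted boundary operator goes back to Witten and, for cell complexes, to Forman [For98]. On manifolds, its small singular values determine bar lengths asymptotically [LNV24], and [UZ16] develops a non-Archimedean counterpart. Rank functions have been relaxed spectrally [PP], and determinants are a standard way to smooth spanning trees [KGCC07]. To our knowledge, none of these gives a smooth pairing with guarantees that are uniform in the filtration.

**Main results.** Let $M$ be the boundary matrix from $(k+1)$-cells $\tau$ to $k$-cells $\sigma$, and let $N$ be the number of these cells. For a filtration $f$ with values in $[0,1]$, set
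$$
A_{\sigma\tau}=M_{\sigma\tau}\,e^{\beta(f(\sigma)-f(\tau))},\qquad
\gamma_\beta(\sigma,\tau)=\int_{e^{-4\beta}}^{e^{4\beta}}\Big(\big[(\lambda+AA^{\top})^{-1}A\big]_{\sigma\tau}\Big)^2\,d\lambda .\tag{1}
$$
We call $\gamma_\beta$ the *soft pairing*. Let $\kappa\ge1$ be the imbalance of $M$ (Definition 1). For $0<\varepsilon\le1$ and $\beta=30\,\varepsilon^{-1}\log(N\kappa)$, we prove the following.

1. **Accuracy.** Up to total mass $1/N$, the soft pairing places one unit of mass within $\varepsilon$ of each bar (Theorem 1). Up to mass $1/N$, it is carried by persistence pairs of filtrations within $\varepsilon$ of $f$ (Theorem 2).
2. **Stability to all orders.** Each row and each column is $O(\beta\log\beta)$-Lipschitz from the sup norm to total variation. All higher derivatives are bounded in terms of $\beta$ and their order (Theorem 4).
3. **Near-optimality.** Every assignment of this accuracy has Lipschitz constant $\Omega(\varepsilon^{-1}\log N)$ on some graph (Proposition 3).

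The imbalance can be exponentially large. For that case, Theorem 3 gives an error of $O_k(\beta^{-1/2})$ per cell on every simplicial complex, for every $\beta$. Section 7 deduces that smooth losses built from the soft pairing, including persistence-sphere losses, have smoothness constants and gradient-descent rates depending on the complex only through the choice of $\beta$.

**Outline.** Section 2 fixes notation. Section 3 relates lift zonoids to determinants, and Section 4 derives (1) from this relation. Sections 5 and 6 prove accuracy and stability. Section 7 treats losses, and Section 8 concludes.

## 2 Pairings, Minors and Partial Optimal Transport

Fix a finite cell complex and a degree $k$. Homology has real coefficients. Let $I$ and $J$ be the sets of $k$-cells and $(k+1)$-cells, and put $E=I\sqcup J$ and $N=|E|$. Let $M\in\mathbb Z^{I\times J}$ be the boundary matrix, of rank $r\ge1$.

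A *filtration* is a function on cells that does not decrease from a face to a coface. We write $x=f|_I$ and $y=f|_J$. All our constructions make sense for arbitrary $f=(x,y)\in\mathbb R^E$. Unmarked norms are Euclidean or operator norms, $w(B)=\sum_{c\in B}w_c$, and $C$ denotes an absolute constant unless stated otherwise.

### 2.1 Persistence pairs

Order $I$ by $x$ and $J$ by $y$, breaking ties arbitrarily. Column reduction of $M$ produces $r$ disjoint pairs $(\sigma_j,\tau_j)$. They are characterized by the pairing lemma [CEM06]: for every final segment $I'$ of $I$ and every initial segment $J'$ of $J$,
$$
\operatorname{rank}M[I',J']=\#\{j:\sigma_j\in I',\ \tau_j\in J'\}.\tag{2}
$$
Put
$$
p_j=(b_j,d_j)=(x_{\sigma_j},y_{\tau_j}),\qquad \ell_j=d_j-b_j,\qquad \mu=\sum_j\delta_{p_j}.
$$
For a filtration, the restriction of $\mu$ to $X=\{b<d\}$ is the finite part of the degree-$k$ diagram. The remaining atoms lie on the diagonal $\Delta$.

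### 2.2 Minors and bases

Call $(U,V)$ a *regular minor* if $U\subset I$, $V\subset J$, $|U|=|V|$ and $\det M[U,V]\ne0$. The empty minor has determinant $1$.

Let $G=[\,\mathrm{Id}\mid M\,]$, with columns indexed by $E$. Its column bases are exactly the sets $B=(I\setminus U)\cup V$ with $(U,V)$ regular, and $|\det G_B|=|\det M[U,V]|$. Two bases are *adjacent* if they differ by exchanging one element.

**Definition 1 (Imbalance).** We let $\kappa$ be the maximum of $|\det G_{B'}|/|\det G_B|$ over adjacent bases.

This is the circuit imbalance of linear programming [ENV22]. It equals $1$ when $M$ is totally unimodular, which amounts to the absence of relative torsion [DHK11]. This holds for $k=0$, for orientable $(k+1)$-manifolds, and for complexes embedded in $\mathbb R^{k+1}$. In these cases the diagram does not depend on the coefficient field. For every simplicial complex, Hadamard's inequality gives $\kappa\le(k+2)^{r/2}$.

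We use three standard facts about weights $w\in\mathbb R^E$:

- the greedy algorithm finds a basis of minimum weight;
- such a basis meets each sublevel set of $w$ in a maximal independent subset;
- a basis strictly lighter than all adjacent ones is the unique minimum.

### 2.3 Partial optimal transport and persistence spheres

The lift zonoid of $\mu$ has support function $h_\mu(v)=\sum_j\operatorname{ReLU}\langle v,(1,p_j)\rangle$. The persistence sphere $S(\mu)$ is the restriction to $\mathbb S^2$ of $h_\mu-h_{(\pi_\Delta)_\#\mu}$, where $\pi_\Delta$ is the orthogonal projection onto $\Delta$.

For measures on $\mathbb R^2$, the distance $\mathrm{POT}_1$ and the map $S$ refer to their restrictions to $X$. For finitely supported measures, [Peg26] gives
$$
\|S(\mu)-S(\nu)\|_\infty\le2\sqrt2\,\mathrm{POT}_1(\mu,\nu),\qquad
\mathrm{POT}_1(\mu,\nu)\le2\sup_\psi\int\psi\,d(\mu-\nu).\tag{3}
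$$
Here $\psi$ ranges over the *test functions*: the functions on $\mathbb R^2$ that are $1$-Lipschitz for $\|\cdot\|_\infty$ and vanish on $\Delta$. The second inequality is the cross-augmentation bound of that paper followed by Kantorovich–Rubinstein duality. Indeed, if $g$ is $1$-Lipschitz, then $g-g\circ\pi_\Delta$, extended by zero outside $X$, is twice a test function.

## 3 Lift Zonoids and Determinants

We first show that $h_\mu(v)$ is a support function in the data as well as in $v$. This builds on the known link between persistence and minimal spanning acycles [STY20] and on the matroid theory of minors [Mur00].

**Lemma 1 (Greedy Rule).** *Let $w\in\mathbb R^E$ be injective and increasing along the orders of $I$ and $J$. The minimum-weight basis corresponds to the minor formed by the pairs $(\sigma_j,\tau_j)$ with $w_{\tau_j}<w_{\sigma_j}$.*

*Proof.* A sublevel set of $w$ is a union $I_0\cup J_0$ of initial segments. By (2), its rank in $G$ is
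$$
|I_0|+\operatorname{rank}M[I\setminus I_0,J_0]=|I_0|+\#\{j:\sigma_j\notin I_0,\ \tau_j\in J_0\}.
$$
Thus an element of $J$ raises the rank exactly when it is paired and precedes its partner. An element of $I$ raises the rank unless it is paired and follows its partner. ∎

**Proposition 1 (Shadow of a Polytope).** *If $v_1\ge0\ge v_2$, then*
$$
h_\mu(v)=\max_{(U,V)\ \mathrm{regular}}\big(v_0|U|+v_1x(U)+v_2y(V)\big).\tag{4}
$$
*Moreover, the pairs can be numbered so that $\ell_1\le\dots\le\ell_r$ and the following holds for each $j$. The sets $U_j=\{\sigma_1,\dots,\sigma_j\}$ and $V_j=\{\tau_1,\dots,\tau_j\}$ form a regular minor, which minimizes $y(V)-x(U)$ among regular minors of size $j$.*

*Proof.* Put $w_\sigma=v_0+v_1x_\sigma$ and $w_\tau=-v_2y_\tau$. The quantity maximized in (4) is $w(I)-w(B)$. Also, $w_{\tau_j}<w_{\sigma_j}$ means $\langle v,(1,p_j)\rangle>0$. Lemma 1 therefore gives (4) for injective $w$. The general case follows by perturbing $v,x,y$ compatibly with the chosen orders.

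Suppose that $x$, $y$ and $j\mapsto\ell_j$ are injective, and number the pairs by length. Take $v=(\delta,1,-1)$ with generic $\delta\in(\ell_j,\ell_{j+1})$, where $\ell_{r+1}=\infty$. By Lemma 1 the maximizer is $(U_j,V_j)$, which proves the second claim. In general, approximate $(x,y)$ by such weights and pass to a subsequence on which the numbering is constant. ∎

On the wedge $v_1\ge0\ge v_2$, the lift zonoid thus has the same support function as a linear image of one fixed polytope, the convex hull of the vectors $(\mathbf 1_U,\mathbf 1_V)$. Only the linear map depends on $f$.

We keep the numbering of Proposition 1. Its optimality statement gives
$$
\begin{aligned}
(U_{j-1}+\sigma,\,V_{j-1}+\tau)\text{ regular}&\ \Longrightarrow\ y_\tau-x_\sigma\ge\ell_j,\\
(U_j-\sigma,\,V_j-\tau)\text{ regular}&\ \Longrightarrow\ y_\tau-x_\sigma\le\ell_j.
\end{aligned}\tag{5}
$$

Now restrict to the directions $v=(\delta,1,-1)$. After normalization, they lie on the great circle used in [Peg26] to probe low and high persistence. With $A$ as in (1), the Cauchy–Binet formula gives
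$$
Z(\delta):=\det(\mathrm{Id}+e^{2\beta\delta}AA^\top)=\sum_{(U,V)}\det M[U,V]^2\,e^{2\beta(\delta|U|+x(U)-y(V))}.
$$
Nonzero minors are integers, so (4) yields
$$
0\le\frac{\log Z(\delta)}{2\beta}-h_\mu(\delta,1,-1)\le\frac{H_M}{2\beta},\qquad H_M:=\log\det(\mathrm{Id}+MM^\top).\tag{6}
$$

## 4 The Soft Pairing

For $f\in[0,1]^E$ we have
$$
\int_{-2}^2h_\mu(\delta,1,-1)\,d\delta=\frac12\sum_j(2+x_{\sigma_j}-y_{\tau_j})^2 .
$$
At a generic $f$, applying $-\partial^2/\partial x_\sigma\partial y_\tau$ gives $1$ if $(\sigma,\tau)$ is a persistence pair and $0$ otherwise. The pairing is therefore a mixed Hessian of the integrated lift zonoid. We apply the same operation to the smooth approximation in (6).

From now on, for $\delta\in\mathbb R$, set
$$
w_\sigma=x_\sigma+\delta,\qquad w_\tau=y_\tau,\qquad \tilde A=e^{\beta\delta}A.
$$
Let $P=P(\delta)$ be the orthogonal projection of $\mathbb R^E$ onto the row space of $G\operatorname{diag}(e^{-\beta w})$. This is also the row space of $[\,\mathrm{Id}\mid\tilde A\,]$, so the blocks of $P$ are
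$$
P_{II}=(\mathrm{Id}+\tilde A\tilde A^\top)^{-1},\qquad T:=P_{IJ}=P_{II}\tilde A,\qquad P_{JJ}=\tilde A^\top P_{II}\tilde A .
$$
Differentiation gives $-\partial_{x_\sigma}\partial_{y_\tau}\log Z=4\beta^2T_{\sigma\tau}^2$.

**Definition 2 (Soft Pairing).** The soft pairing and the soft diagram of $f\in\mathbb R^E$ are
$$
\gamma_\beta(\sigma,\tau)=2\beta\int_{-2}^2T_{\sigma\tau}(\delta)^2\,d\delta,\qquad
\mu_\beta=\sum_{\sigma,\tau}\gamma_\beta(\sigma,\tau)\,\delta_{(x_\sigma,y_\tau)} .
$$
We write $\Gamma$ for the measure $2\beta\,T_{\sigma\tau}(\delta)^2\,d\delta$ on $I\times J\times\mathbb R$.

The substitution $\lambda=e^{-2\beta\delta}$ gives (1). No ties have to be broken, so $\gamma_\beta$ respects every symmetry of the data.

**Proposition 2.** *The operator $2\beta\int_{\mathbb R}TT^\top d\delta$ is the orthogonal projection onto $\operatorname{im}A$. The rows and columns of $\gamma_\beta$ sum to at most $1$, and $\Gamma$ has mass $r$. Moreover,*
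$$
1-P_{\sigma\sigma}(\delta)=\Gamma\big(\{\sigma\}\times J\times(-\infty,\delta]\big),\qquad
P_{\tau\tau}(\delta)=\Gamma\big(I\times\{\tau\}\times(-\infty,\delta]\big).\tag{7}
$$

*Proof.* Let $A=\sum_{i\le r}s_iu_iv_i^\top$ be a singular value decomposition, and put $\theta_i=\beta\delta+\log s_i$. Then
$$
T=\sum_i\tfrac12\operatorname{sech}(\theta_i)\,u_iv_i^\top .
$$
The matrices $\mathrm{Id}-P_{II}$ and $P_{JJ}$ have eigenvalues $\frac12(1+\tanh\theta_i)$ on $u_i$ and $v_i$ respectively, and vanish on the orthogonal complements. Their $\delta$-derivatives are therefore $2\beta TT^\top$ and $2\beta T^\top T$. Integrating gives all the claims. ∎

Inserting this expression for $T$ into Definition 2 expresses $\gamma_\beta$ through one singular value decomposition and elementary integrals.

The next lemma is a weighted form of the classical bound on scaled projections [Ste89, BT90].

**Lemma 2 (Two Bases).** *Let $G'$ be a real matrix of full row rank $m$, whose adjacent bases have determinant ratios at most $\kappa$ in modulus. Let $w$ be any weights on its columns, and let $P$ project orthogonally onto the row space of $G'\operatorname{diag}(e^{-\beta w})$. Give each $m$-set $B$ of columns probability $\mathbf P(B)\propto\det(G'_B)^2e^{-2\beta w(B)}$. Then, for $c\ne c'$,*
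$$
|P_{cc'}|\le\sum_{Q}\sqrt{\mathbf P(Q+c)\,\mathbf P(Q+c')}\le\kappa\,e^{-\beta|w_c-w_{c'}|},\tag{8}
$$
*where $Q$ ranges over the $(m-1)$-sets avoiding $c$ and $c'$.*

*Proof.* Let $\hat G$ be the scaled matrix, with columns $g_c$. Apply Cauchy–Binet to $\det(\hat G\hat G^\top+g_{c'}g_c^\top)$ and subtract $\det(\hat G\hat G^\top)$. This gives
$$
\det(\hat G\hat G^\top)\,P_{cc'}=\sum_Q\det(\hat G_Q,g_c)\det(\hat G_Q,g_{c'}),
$$
and hence the first inequality. Assume $w_{c'}\ge w_c$. Whenever $Q+c$ is a basis,
$$
\mathbf P(Q+c')\le\kappa^2e^{-2\beta(w_{c'}-w_c)}\,\mathbf P(Q+c).
$$
Summing over $Q$ gives the second inequality. ∎

The bound $|P_{cc'}|\le\kappa e^{-\beta|w_c-w_{c'}|}$ also holds trivially for $c=c'$. The law $\mathbf P$ is determinantal with kernel $P$ [Lyo03]. Together with $P^2=P$, this gives
$$
\mathbf P(c\in B)=P_{cc},\qquad \operatorname{Var}w(B)=\frac12\sum_{c,c'}(w_c-w_{c'})^2P_{cc'}^2 .\tag{9}
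$$

## 5 Accuracy

Throughout this section $f\in[0,1]^E$.

### 5.1 A Localized Orthonormal Basis

Individual singular vectors of $A$ need not correspond to individual bars, because bars of nearly equal length can mix even when they are far apart. We construct a different orthonormal basis, localized both in length and in birth time. The first two estimates follow the maximal-volume principle [GT01].

**Lemma 3 (Localized Basis).** *There is an orthonormal basis $e_1,\dots,e_r$ of $\operatorname{im}A$ such that:*

1. $\|A^\top e_j\|\le N\kappa\,e^{-\beta\ell_j}$;
2. $e_j=Az_j$ *for some $z_j$ with* $\|z_j\|\le N\kappa\,e^{\beta\ell_j}$;
3. $|e_j(\sigma)|\le2N^2\kappa^3\,e^{-\beta|x_\sigma-b_j|}$ *for every $\sigma$.*

*Proof.* Apply Gram–Schmidt to the columns $\tau_1,\dots,\tau_r$ of $A$, in this order.

**Proof of (1).** Consider the Schur complement
$$
R=A-A[I,V_{j-1}]\,A[U_{j-1},V_{j-1}]^{-1}A[U_{j-1},J].
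$$
Its nonzero entries are of the form $\pm\det A[U_{j-1}+\sigma,V_{j-1}+\tau]/\det A[U_{j-1},V_{j-1}]$. These two minors correspond to adjacent bases, so (5) gives
$$
|R_{\sigma\tau}|\le\kappa\,e^{\beta(x_\sigma-y_\tau)}\,\mathbf 1\{y_\tau-x_\sigma\ge\ell_j\}.\tag{10}
$$
Since $e_j$ is orthogonal to the columns in $V_{j-1}$, we have $A^\top e_j=R^\top e_j$. The claim follows.

**Proof of (2).** We have $e_j=Az_j$ with $z_j$ supported on $V_j$, where it equals $A[U_j,V_j]^{-1}(e_j|_{U_j})$. By Cramer's rule and (5), the entries of this inverse are at most $\kappa e^{\beta\ell_j}$ in modulus.

**Proof of (3).** The span of $e_1,\dots,e_j$ is the row space of $M[I,V_j]^\top\operatorname{diag}(e^{\beta x})$. Adjacent bases of $M[I,V_j]^\top$ give adjacent bases of $G$, so Lemma 2 applies to the projection onto this span. The matrix $e_je_j^\top$ is the difference of two consecutive such projections. Hence
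$$
|e_j(\sigma)e_j(\sigma')|\le2\kappa\,e^{-\beta|x_\sigma-x_{\sigma'}|}.\tag{11}
$$
By orthogonality, $1=\langle e_j,Az_j\rangle=z_j(\tau_j)\langle e_j,R_{\cdot\tau_j}\rangle$. By (10), $|R_{\sigma'\tau_j}|\le\kappa e^{-\beta\ell_j}e^{-\beta|x_{\sigma'}-b_j|}$. Using part 2, we obtain
$$
1\le N\kappa^2\sum_{\sigma'}|e_j(\sigma')|\,e^{-\beta|x_{\sigma'}-b_j|}.
$$
Multiply by $|e_j(\sigma)|$, and apply (11) and the triangle inequality. ∎

### 5.2 Recovering Every Bar

**Theorem 1 (Bar-by-Bar Accuracy).** *There is a decomposition $\gamma_\beta=\gamma^1+\dots+\gamma^r$ into nonnegative matrices, each of mass at most $1$, such that for every $0<\varepsilon\le1$,*
$$
\sum_{j=1}^r\Big(1-\gamma^j\big\{(\sigma,\tau):\|(x_\sigma,y_\tau)-p_j\|_\infty\le\varepsilon\big\}\Big)\ \le\ \zeta:=3(N\kappa)^8e^{-\beta\varepsilon}.
$$

*Proof.* **Step 1: split the measure.** The columns of $T$ lie in $\operatorname{im}A$. Therefore the measures
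$$
\Gamma_j=\frac{\langle e_j,T_{\cdot\tau}(\delta)\rangle^2}{\|T_{\cdot\tau}(\delta)\|^2}\,\Gamma,
$$
with $0/0=0$, sum to $\Gamma$. The $(\tau,\delta)$-marginal of $\Gamma_j$ is $2\beta\langle e_j,T_{\cdot\tau}\rangle^2d\delta$, which has mass $1$ by Proposition 2. Let $\gamma^j$ be the $(\sigma,\tau)$-marginal of the restriction of $\Gamma_j$ to $|\delta|\le2$.

Put $t=\varepsilon/2$. We bound three exceptional sets, using each time that
$$
2\beta\int_{|u|>t}e^{-2\beta|u|}du=2e^{-\beta\varepsilon}.
$$

**Step 2: $\delta$ is close to $\ell_j$.** Since $T^\top=(\mathrm{Id}+\tilde A^\top\tilde A)^{-1}\tilde A^\top$, Lemma 3 gives
$$
\|T^\top e_j\|\le\min\big\{e^{\beta\delta}\|A^\top e_j\|,\ e^{-\beta\delta}\|z_j\|\big\}\le N\kappa\,e^{-\beta|\delta-\ell_j|}.
$$
As $r\le N/2$, we obtain $\sum_j\Gamma_j\{|\delta-\ell_j|>t\}\le N^3\kappa^2e^{-\beta\varepsilon}$.

**Step 3: $y_\tau-\delta$ is close to $x_\sigma$.** By Lemma 2,
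$$
|T_{\sigma\tau}|\le\kappa\,e^{-\beta|y_\tau-\delta-x_\sigma|}.\tag{12}
$$
There are at most $N^2/4$ pairs $(\sigma,\tau)$, so $\Gamma\{|y_\tau-\delta-x_\sigma|>t\}\le\frac12N^2\kappa^2e^{-\beta\varepsilon}$.

**Step 4: $y_\tau-\delta$ is close to $b_j$.** By (12) and part 3 of Lemma 3,
$$
|\langle e_j,T_{\cdot\tau}\rangle|\le2N^3\kappa^4e^{-\beta|y_\tau-\delta-b_j|}.
$$
There are at most $N^2/4$ pairs $(j,\tau)$, so $\sum_j\Gamma_j\{|y_\tau-\delta-b_j|>t\}\le2N^8\kappa^8e^{-\beta\varepsilon}$.

The three bounds sum to at most $\zeta$. Outside the three sets we have $|\delta|\le2$, $|x_\sigma-b_j|\le2t$ and $|y_\tau-d_j|\le2t$. ∎

**Corollary 1.** *Let $\psi$ be a test function. Let $n$ count the indices $j$ for which $\psi$ is not identically zero within sup-distance $\varepsilon$ of $p_j$. Then*
$$
\Big|\int\psi\,d(\mu_\beta-\mu)\Big|\le n\varepsilon+\zeta .
$$
*In particular, $\mathrm{POT}_1(\mu_\beta,\mu)\le2(r\varepsilon+\zeta)$ and $\|S(\mu_\beta)-S(\mu)\|_\infty\le4\sqrt2\,(r\varepsilon+\zeta)$.*

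*Proof.* Compare $\gamma^j$ with the unit mass at $p_j$, using $|\psi|\le\frac12$ on $[0,1]^2$ for the misplaced and missing mass. Then apply (3). ∎

A statistic that ignores a neighbourhood of the diagonal thus pays only for the long bars. If distinct values of $f$ differ by more than $\varepsilon$ and $\zeta<\frac12$, then rounding the atoms of $\mu_\beta$ returns $\mu$ exactly.

**Remark 1.** The resolution $\beta^{-1}\log\kappa$ is intrinsic to (1). For $M=(1\ \ \kappa)$, the two columns receive equal mass when $y_2-y_1=\beta^{-1}\log\kappa$.

### 5.3 Recovering the Cells

Theorem 1 concerns the values of $f$ on the selected cells. We now show that the cells themselves are the relevant ones. Call $(\sigma,\tau)$ an *$\varepsilon$-pair* if it is a persistence pair of some real-valued filtration $g$ that is injective on $I$ and on $J$ and satisfies $\|g-f\|_\infty\le\varepsilon$.

**Theorem 2 (Soft Pairs Are True Pairs).** *If $f$ is a filtration, the pairs that are not $\varepsilon$-pairs have total $\gamma_\beta$-mass at most $N^4\kappa^2e^{-\beta\varepsilon/6}$.*

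*Proof.* Put $t=\varepsilon/6$ and fix $\delta$. Call a basis $B$ *stable* if $w(B')\ge w(B)-t$ for all adjacent $B'$.

**Step 1: most bases are stable.** An unstable $B$ has a neighbour $B'$ with $\mathbf P(B)\le\kappa^2e^{-2\beta t}\mathbf P(B')$. Each basis has at most $N^2/4$ neighbours. Hence the unstable bases have total probability at most $\frac14N^2\kappa^2e^{-2\beta t}$.

**Step 2: two stable bases certify a pair.** Suppose $Q+\sigma$ and $Q+\tau$ are both stable bases. Then $|w_\sigma-w_\tau|\le t$. Define
$$
w'=w-2t\ \text{ on }Q,\qquad w'=w+2t\ \text{ outside }Q\cup\{\sigma,\tau\},\qquad w'_\sigma=w'_\tau=\tfrac12(w_\sigma+w_\tau).
$$
From either basis, every exchange other than $\sigma\leftrightarrow\tau$ increases $w'$ by at least $t/2$. Perturb $w'$ slightly so that $w'_\sigma=w'_\tau$ is its only tie, these increases stay positive, and $\|w'-w\|_\infty<3t$.

Now add a small constant $\eta$ to $w'$ on $I$. This does not change the pairing of $w'$. The minimum basis is $Q+\sigma$ for $\eta<0$ and $Q+\tau$ for $\eta>0$. By Lemma 1, $\tau$ has a partner whose weight crosses $w'_\tau$ at $\eta=0$. That partner must be $\sigma$.

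Set $g=w'-\delta-3t$ on $I$ and $g=w'+3t$ on $J$. Set $g=f-6t$ in dimensions below $k$, and $g=f+6t$ in dimensions above $k+1$. Then $g-f$ is nondecreasing with dimension and bounded by $6t$ in modulus. Thus $g$ is a filtration with the same pairing as $w'$, and $(\sigma,\tau)$ is an $\varepsilon$-pair.

**Step 3: sum.** Suppose $(\sigma,\tau)$ is not an $\varepsilon$-pair. Then every nonzero term of the sum in (8) involves an unstable basis. Cauchy–Schwarz and Step 1 give $|T_{\sigma\tau}|\le N\kappa e^{-\beta t}$ for all $\delta$. Use this where $|y_\tau-\delta-x_\sigma|\le t$, and (12) elsewhere:
$$
\gamma_\beta(\sigma,\tau)\le(4\beta tN^2+2)\kappa^2e^{-2\beta t}\le2N^2\kappa^2e^{-\beta t}.
$$
Summing over at most $N^2/4$ pairs concludes the proof. ∎

### 5.4 Complexes with Large Torsion

When $\kappa$ is large, individual bars may be misplaced. The error per cell is nevertheless small once the temperature is averaged. Define
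$$
\bar\mu_\beta=\frac1{\log2}\int_\beta^{2\beta}\mu_a\,\frac{da}a .
$$

**Theorem 3 (Arbitrary Complexes).** *For every complex, every $f\in[0,1]^E$ and every $\beta>0$,*
$$
\mathrm{POT}_1(\bar\mu_\beta,\mu)\le C\sqrt{rH_M/\beta}.
$$
*For a simplicial complex, the right-hand side is at most $CN\sqrt{\log(k+3)/\beta}$.*

*Proof.* We use the objects of Section 4 at inverse temperature $a\in[\beta,2\beta]$. Write $B=(I\setminus U)\cup V$ for the random basis.

**Step 1: energy bounds.** Fix $\delta$, and put $\operatorname{exc}(B)=w(B)-\min_{B'}w(B')$. The function
$$
\varphi(a)=\log\sum_B\det(G_B)^2e^{-2a\operatorname{exc}(B)}
$$
is convex and nonincreasing on $[0,\infty)$, with values in $[0,H_M]$. Hence $-a\varphi'(a)\le H_M$. We have $\varphi'=-2\,\mathbf E\operatorname{exc}(B)$, and (9) gives $\varphi''\ge4\sum_{\sigma,\tau}(w_\sigma-w_\tau)^2T_{\sigma\tau}^2$. Therefore
$$
\mathbf E\operatorname{exc}(B)\le\frac{H_M}{2a},\qquad
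\int_\beta^{2\beta}2a\sum_{\sigma,\tau}(y_\tau-x_\sigma-\delta)^2T_{\sigma\tau}^2\,\frac{da}a\le\frac{H_M}{2\beta}.\tag{13}
$$
Since $|\ell_j|\le1$, Proposition 1 gives $\operatorname{exc}(B)\ge r-|U|$ at $\delta=2$, and $\operatorname{exc}(B)\ge|U|$ at $\delta=-2$. By (7) and (9),
$$
\Gamma\{|\delta|>2\}\le H_M/a.\tag{14}
$$

**Step 2: compare rank functions.** Let $\rho(s,t)$, $\rho_a(s,t)$ and $\bar\rho(s,t)$ be the masses of $\{b>s,\ d\le t\}$ under $\mu$, $\mu_a$ and $\bar\mu_\beta$. Denote the third coordinate of $\Gamma$ by $\delta'$, and set
$$
\rho^\circ(s,t)=\Gamma\{\delta'\le t-s,\ x_\sigma>s\}-\Gamma\{\delta'\le t-s,\ y_\tau>t\}.
$$
Take $\delta=t-s$. By (2), the set $\{w\le t\}$ has rank $\#\{x\le s\}+\rho(s,t)$. Since $|U|=|V|$, equations (7) and (9) give
$$
\mathbf E|B\cap\{w\le t\}|=\#\{x\le s\}+\rho^\circ(s,t).
$$
Hence $\rho\ge\rho^\circ$. A minimum basis attains the rank of every sublevel set, so
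$$
\int_{\mathbb R}(\rho-\rho^\circ)(t-\delta,t)\,dt=\mathbf E\operatorname{exc}(B)\le\frac{H_M}{2a}.
$$

Next, fix a point $(\sigma,\tau,\delta')$ with $|\delta'|\le2$. Its contribution to $\rho_a-\rho^\circ$ is the indicator of
$$
\{t-s<\delta',\ s<x_\sigma,\ t\ge y_\tau\}\ \cup\ \{t-s\ge\delta',\ s\ge x_\sigma,\ t<y_\tau\}.
$$
This set has area $\frac12(y_\tau-x_\sigma-\delta')^2$. A point with $|\delta'|>2$ contributes a function bounded by $1$ in modulus. Averaging over $a$ and using (13) and (14), we find
$$
\|\rho-\bar\rho\|_{L^1([-1,2]^2)}\le CH_M/\beta .
$$

**Step 3: mollify the test function.** Cut off a test function $\psi$ so that it is unchanged on $[0,1]^2$, supported in $[-\frac12,\frac32]^2$, and $C$-Lipschitz. Mollify it at scale $\eta\le\frac12$. The result $\psi_\eta$ is within $C\eta$ of $\psi$ and satisfies $|\partial_1\partial_2\psi_\eta|\le C/\eta$. Moreover,
$$
\psi_\eta(b,d)=-\iint_{s<b,\ t\ge d}\partial_1\partial_2\psi_\eta(s,t)\,ds\,dt.
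$$
Both measures have mass at most $r$, so
$$
\Big|\int\psi\,d(\bar\mu_\beta-\mu)\Big|\le C\Big(r\eta+\frac{H_M}{\beta\eta}\Big).
$$
Choose $\eta=\sqrt{H_M/(\beta r)}$. If this exceeds $\frac12$, use instead the trivial bound $r$. Now apply (3).

For a simplicial complex, Hadamard's inequality for $\mathrm{Id}+M^\top M$ gives $H_M\le|J|\log(k+3)$. ∎

## 6 Stability

The bounds of Theorem 4 and Corollary 2 hold for every complex and involve neither $N$ nor $\kappa$. They pass to averages over $[\beta,2\beta]$, with different constants.

### 6.1 Derivatives of All Orders

**Theorem 4 (Stability of the Soft Pairing).** *Let $\beta\ge2$ and $\sigma\in I$. For all $f,g\in\mathbb R^E$,*
$$
\sum_\tau|\gamma^f_\beta(\sigma,\tau)-\gamma^g_\beta(\sigma,\tau)|\le C\beta\log\beta\ \|f-g\|_\infty .\tag{15}
$$
*The map $f\mapsto\gamma_\beta^f$ is real-analytic, and for every $j\ge1$,*
$$
\sum_\tau\big|D^j\gamma_\beta(\sigma,\tau)[h_1,\dots,h_j]\big|\le72\beta\,(5j\beta)^j\prod_{i=1}^j\|h_i\|_\infty .\tag{16}
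$$
*The same bounds hold for each column.*

*Proof.* Replacing $(M,x,y)$ by $(M^\top,-y,-x)$ transposes $\gamma_\beta$, so it suffices to treat rows.

**Step 1: differentiate the projection.** Fix a direction $h$ with $\|h\|_\infty\le1$. Let $W=\operatorname{diag}(h)$, with diagonal blocks $W_I$ and $W_J$. Then
$$
\dot P=-\beta(WP+PW-2PWP),\tag{17}
$$
and consequently
$$
\dot T=-\beta\big[(\mathrm{Id}-2P_{II})W_IT+TW_J(\mathrm{Id}-2P_{JJ})\big].
$$
For a vector-valued function $F$, write $\|F\|_*^2=2\beta\int_{-2}^2\|F(\delta)\|^2d\delta$. Proposition 2 gives
$$
\|T^\top u\|_*\le\|u\|\qquad\text{for every }u\text{ independent of }\delta.\tag{18}
$$
Let $u$ now be the coordinate vector of $\sigma$. By Cauchy–Schwarz, (18) and $\|\mathrm{Id}-2P_{JJ}\|\le1$,
$$
\sum_\tau|\dot\gamma_\beta(\sigma,\tau)|\le2\|\dot T^\top u\|_*\le4\beta\big(1+\|T^\top W_IP_{II}u\|_*\big).\tag{19}
$$
We cannot apply (18) to the last term, because $P_{II}u$ depends on $\delta$.

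**Step 2: a dyadic decomposition.** We use the Rademacher–Menshov argument. Write $AA^\top=e^{-2\beta L}$, with $L=+\infty$ on the kernel. Then $P_{II}=(1+e^{2\beta(\delta-L)})^{-1}$.

Let $q$ be minimal with $2^q\ge4\beta$. Divide $[-2,2]$ into $2^q$ equal intervals, with left endpoints $\delta_i$. On the $i$-th interval,
$$
P_{II}=\mathbf 1\{L>\delta_i\}+\vartheta_\delta(L),\qquad|\vartheta_\delta(\lambda)|\le e^2e^{-2\beta|\delta-\lambda|}.
$$
The spectral theorem gives $\|\vartheta_\delta(L)u\|_*\le e^2$. Since $\|T\|\le\frac12$, this part contributes at most $e^2/2$ to the last norm in (19).

The vector $\mathbf 1\{L>\delta_i\}u$ is a tail sum of the $2^q$ orthogonal vectors $\mathbf 1\{\delta_n<L\le\delta_{n+1}\}u$, where the last one has no upper restriction. For a dyadic block $Q$ of indices, let $u_Q$ be the corresponding sum. Each tail is a sum of at most $q+1$ vectors $u_Q$, and $\sum_Q\|u_Q\|^2\le q+1$. For every $\delta$, therefore,
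$$
\|T^\top W_I\mathbf 1\{L>\delta_i\}u\|^2\le(q+1)\sum_Q\|T^\top W_Iu_Q\|^2 .
$$
The vectors $W_Iu_Q$ do not depend on $\delta$. By (18), this part contributes at most $q+1$. Thus (19) is at most $C\beta\log\beta$, and integrating along a segment proves (15).

**Step 3: extend to complex weights.** Fix $f$ and $\delta$. Let the columns of $O$ be an orthonormal basis of the range of $P$. For $z\in\mathbb C^E$ with $\|z\|_\infty\le1/(5\beta)$, put $D_z=\operatorname{diag}(e^{-\beta z})$ and
$$
P^z=D_zO\,(O^\top D_z^2O)^{-1}O^\top D_z .
$$
We have $\|D_z^2-\mathrm{Id}\|\le e^{2/5}-1<\frac12$. Hence $P^z$ is holomorphic and symmetric, with $\|P^z\|\le3$. It satisfies (17), and for real $z$ it is the projection associated with $f+z$.

The formula $2\beta\int_{-2}^2(P^z_{\sigma\tau})^2d\delta$ therefore extends $\gamma_\beta$ holomorphically, with absolute row and column sums at most $72\beta$. Apply Cauchy's estimate to $z=\sum_it_ih_i$, with $|t_i|=1/(5j\beta\|h_i\|_\infty)$, to obtain (16). ∎

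Lower-star filtrations are Lipschitz in the vertex values for the sup norm. Rips and Čech filtrations are Lipschitz in the largest displacement of a point. Hence (15) transfers directly to these data.

### 6.2 Near-Optimality

For $\kappa=1$, Theorems 1 and 4 give accuracy $\varepsilon$ with Lipschitz constant $O(\beta\log\beta)$, where $\beta=30\varepsilon^{-1}\log N$. At most the factor $\log\beta$ can be saved. Related trade-offs for soft-max functions appear in [EMMZ20].

**Proposition 3 (Lower Bound).** *Let $m\ge1$ and $0<\varepsilon<\frac14$. Consider two vertices joined by $2^{m+1}-1$ edges. Suppose each filtration with values in $[0,1]$ is assigned a nonnegative matrix with row sums at most $1$, placing mass at least $\frac34$ within $\varepsilon$ of the unique point $p_1$. If the rows are $\Lambda$-Lipschitz in the sense of (15), then $\Lambda\ge m/(16\varepsilon)$.*

*Proof.* Give the vertices the values $0$ and $\frac12$, and consider the row of the second. Averaging over permutations of the edges preserves the hypotheses. We may thus assume that this row is an equivariant function of $y$.

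For $i=0,\dots,m$, let level $i$ consist of $2^{m-i}$ edges of value $1-2\varepsilon i/m$. Let $q_i$ be its mass, which is spread uniformly by equivariance. Accuracy gives $\sum_{i\ge1}q_i\ge\frac34$.

For all $i\ge1$ of one parity, exchange level $i$ with half of level $i-1$. This moves $y$ by $2\varepsilon/m$ in the sup norm. The edges formerly in level $i$ now carry mass $q_{i-1}/2$. Adding the Lipschitz inequalities for the two parities gives
$$
\frac{4\varepsilon\Lambda}m\ge\sum_{i\ge1}\Big(q_i-\frac{q_{i-1}}2\Big)\ge\frac14 .\qquad∎
$$

**Remark 2 (Noise Loses a Power of $N$).** Start from one edge. Replace every edge by two parallel paths of length two, and repeat this $n$ times. If the $4^n$ edges are open independently with probability $p$, the endpoints are connected with probability $g^{\circ n}(p)$, where $g(p)=2p^2-p^4$.

The only fixed point of $g$ in $(0,1)$ is $p_*=(\sqrt5-1)/2$, and $g'(p_*)>\frac32$. So $g^{\circ n}$ rises from $0.01$ to $0.99$ within $O((2/3)^n)$ of $p_*$.

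Join two terminals by two copies of this network. Give the terminals the two lowest vertex values. Give all edges a common value plus independent Gaussian noise of size $s$. The younger terminal is paired with the edge that first connects the terminals.

With probability at least $0.96$, the connection levels of both copies lie in one deterministic interval of length $O(s(2/3)^n)$. Shifting the first copy by $\pm Cs(2/3)^n$ therefore moves most of the expected row of that terminal from one copy to the other. Since $N\asymp4^n$, the noise-averaged pairing has Lipschitz constant $\Omega(N^{1/4}/s)$ in the sense of (15), although $\kappa=1$.

## 7 Smooth Topological Losses

For $\psi\in C_c^\infty(\mathbb R^2)$, let $F_\psi(f)=\int\psi\,d\mu_\beta^f$.

**Corollary 2 (Size-Independent Smoothness).** *For $\beta\ge2$ and $j\ge1$,*
$$
|D^jF_\psi(f)[h_1,\dots,h_j]|\le C_{\psi,j}\,\beta^{j+1}\,\|h_1\|_1\prod_{i\ge2}\|h_i\|_\infty .
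$$
*Let $\Psi\in C^2(\mathbb R^m)$ and $\mathcal L=N\Psi(F_{\psi_1}/N,\dots,F_{\psi_m}/N)$. Then $\|\nabla^2\mathcal L\|\le\Lambda:=C'\beta^4$. Projected gradient descent with step $1/\Lambda$, on any closed convex set, satisfies*
$$
\min_{t<n}\ \frac1N\big\|\Lambda(f_{t+1}-f_t)\big\|^2\le\frac{C''\beta^4}n .
$$
*The constants $C'$ and $C''$ depend only on $\Psi$ and the $\psi_i$.*

*Proof.* First take $\psi(b,d)=e^{\mathrm i(\xi_1b+\xi_2d)}$, and put $\omega=\beta+|\xi_1|+|\xi_2|$. Work on the complex polydisc $\|z\|_\infty\le1/(5\omega)$ around $f$. There,
$$
F_\psi=2\beta\int_{-2}^2\sum_{\sigma,\tau}u_\sigma v_\tau(P^z_{\sigma\tau})^2\,d\delta,
$$
where $u_\sigma=e^{\mathrm i\xi_1(x_\sigma+z_\sigma)}$ and $v_\tau=e^{\mathrm i\xi_2(y_\tau+z_\tau)}$ have modulus at most $2$.

Differentiate the sum in $z_c$, using (17). The terms with $\sigma=c$ or $\tau=c$ total at most $C\omega$ in modulus, because $\|P^z\|\le3$. The remaining term is
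$$
4\beta\sum_{\sigma,\tau}(u_\sigma P^z_{\sigma c})\,P^z_{\sigma\tau}\,(v_\tau P^z_{c\tau}).
$$
This evaluates $P^z$ on two vectors of norm at most $6$, so it is at most $C\beta$. Thus $|\partial_cF_\psi|\le C\beta\omega$ on the polydisc.

Cauchy's estimate bounds the $j$-th derivative by $C_j\beta\omega^j$ in the stated norms. Integrating against the Fourier transform of a general $\psi$ proves the first claim.

Since $|F_{\psi_i}|\le N\|\psi_i\|_\infty$, the function $\Psi$ is evaluated on a fixed compact set. By the chain rule, the symmetric matrix $\nabla^2\mathcal L$ has absolute row sums $O(\beta^4)$, which bounds its norm. Each projected step lowers $\mathcal L$ by at least $\frac\Lambda2\|f_{t+1}-f_t\|^2$. The oscillation of $\mathcal L$ is $O(N)$, and summing over $t$ concludes the proof. ∎

The features used in the supervised experiments of [Peg26] are spherical-harmonic coefficients of $S(\mu)$. By the Funk–Hecke formula, the coefficient along a harmonic $Y$ is $\int\psi\,d\mu$, where
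$$
\psi=g-g\circ\pi_\Delta,\qquad g(p)=c_Y\,\|(1,p)\|\;Y\!\left(\frac{(1,p)}{\|(1,p)\|}\right).
$$
This $\psi$ is smooth, vanishes on $\Delta$, and can be cut off outside $[0,1]^2$. Corollaries 1 and 2 therefore apply to fitting a filtration to finitely many coefficients of a prescribed persistence sphere by least squares.

## 8 Discussion

The soft pairing plays for persistent homology the role that the entropic plan plays for optimal transport [Cut13]. A discontinuous matching is replaced by an analytic fractional one, at a logarithmic cost in resolution. Here this also answers the question of where a feature is born and dies, with a stability bound in the same norm as the classical theorem.

Several limitations remain. The bar-by-bar guarantee is useful when $\log\kappa$ is small. For loops in Rips complexes or in three-dimensional images, only the averaged bound of Theorem 3 is available at moderate $\beta$. We treat finite bars, and real coefficients unless $M$ is totally unimodular. Corollary 2 concerns stationary points of the smoothed loss, and its powers of $\beta$ are not claimed to be optimal. Finally, the entries of $A$ span exponentially many scales, and we have not studied the numerical evaluation of (1).

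Two questions seem most natural. The first is whether the factor $\log\beta$ in (15) can be removed. The second is whether some other analytic pairing achieves bar-by-bar accuracy with polylogarithmic derivative bounds on every complex and over every field.
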